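# Certifying the Effect of Causal Interventions on a Few Variables: A Trichotomy by Context Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule is robust to a set of causal interventions if none of them moves its error probability far. Existing methods bound the worst-case probability, but their slack can be much larger than the movement itself. We study the *spread*, the difference between the largest and smallest probability that the interventions can produce.

Fix the number of intervened variables and a bound on their domains, and allow arbitrary networks and events. We show that approximability of the spread is governed by the *width*: the largest number of intervened variables that read pairwise incomparable sets of non-intervened variables. In time polynomial in the compiled circuit and the intervened probability tables, width one can be solved exactly. Width two admits a constant-factor certificate, but no approximation scheme unless P = NP. At width three or more, every constant factor is NP-hard, however the contexts overlap.

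When the tables are exponentially large and only a structured circuit is given, width one has a fully polynomial randomized approximation scheme that needs no ordering constraints. Every larger width is then NP-hard to approximate within a nearly exponential factor. Whether the spread is zero can still be decided in polynomial time at every width.

## 1 Introduction

A deployed decision rule meets data that differ from those it was built for. A causal model lets its designer say which mechanisms may change, and ask how much worse the rule can become. Wang, Lyle and Kwiatkowska [2021] formalized this as *interventional robustness*. They bounded the worst-case probability of an error from above by one pass through an arithmetic circuit, and from below by local search.

Their bounds are often close in absolute terms. They can be far apart when measured against the loss of performance. In one of their experiments on the `child` network, the increase in false positives is located only between 0.0088 and 0.0380. On `andes`, the increase in false negatives lies between 0 and 0.00114, against a baseline of 0.00140. The interventions might do no harm there, or might nearly double the error.

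We ask for which intervention sets the effect itself can be certified with a guaranteed ratio. We answer this for any fixed number of intervened variables with bounded domains. The variables may read large contexts and may read one another. The answer depends only on the width of the contexts.

| Width | Time polynomial in the circuit and the intervened tables | Time polynomial in a structured circuit of size $s$ |
|---|---|---|
| 1 | exact | randomized, ratio $1+\varepsilon$ |
| 2 | constant ratio; ratios below $17/16$ are NP-hard | ratio $2^{s^{1-\delta}}$ is NP-hard |
| $\ge 3$ | every constant ratio is NP-hard | ratio $2^{s^{1-\delta}}$ is NP-hard |

The hardness results hold for every pattern of contexts of the given width, in the worst case over networks and events. Exact invariance is decidable in polynomial time in every cell. We also give an approximation scheme for arbitrarily many intervened variables when the treewidth and all domains are bounded.

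### Related Work

Wijk et al. [2022] show that the circuit bound under a total order is the optimum for an adversary whose mechanisms read all their predecessors. Thams et al. [2022] approximate small shifts to second order. Interventional robustness is also a strategy selection problem in a limited memory influence diagram. For these, Mauá et al. [2012] give an approximation scheme under bounded treewidth and domains, with error proportional to the optimal value. The schemes for free games of Aaronson et al. [2014] and Bernasconi et al. [2026] have additive error. None of these guarantees scales with the spread.

Three special cases of our classification are classical.

- Nested information permits dynamic programming. We use the prescriptions of Nayyar et al. [2013].
- Two binary agents with separate inputs lead to Grothendieck's inequality [Alon and Naor, 2006]. Degorre et al. [2011] extend this to larger output sets in the setting of Bell inequalities.
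- Three agents with separate inputs can encode linear equations modulo two [Håstad, 2001].

Three incomparable contexts, however, need not give any agent a private input. To cover every overlap, we adapt the densification step of Conlon, Fox and Zhao [2015].

With one intervened variable, the spread includes total variation distance. For product distributions this is #P-hard to compute [Bhattacharyya et al., 2023] but can be approximated [Feng et al., 2023; Feng et al., 2024]. The last of these papers sparsifies one coordinate at a time. Our Lemma 2 does so using the row sampling of Cohen and Peng [2015], and we claim no novelty for that lemma. We combine it with sparse sampling [Kearns et al., 2002].

## 2 Background and Notation

### Networks and Decision Rules

Let $\mathcal N$ be a discrete causal Bayesian network with rational conditional probability tables (CPTs) $\theta$. Following Wang et al. [2021], the decision rule is included as a deterministic node. An event $e$, such as a false negative, is an assignment to some variables.

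### Interventions

Let $\mathbf W=\{W_1,\dots,W_k\}$ be the intervened variables, each with at most $q$ values. A *context function* gives $W_i$ a new parent set $C(W_i)$, such that the resulting graph is acyclic. An *intervention* $\pi$ gives each $W_i$ an arbitrary CPT $\pi_i$ on these parents. The intervention set is *parametric* if the parents are unchanged, and *structural* otherwise.

Write $U_i=C(W_i)\cap\mathbf W$ and $B_i=C(W_i)\setminus\mathbf W$. We call $B_i$ the *view* of $W_i$, and let $N$ be the largest number of instantiations of a view. For an instantiation $b$ of $\bigcup_iB_i$, put $\Psi(b,w)=p(b,e\mid \mathrm{do}(w))$. The probability of $e$ under $\pi$ is

$$p_\pi=\sum_{b,w}\Psi(b,w)\prod_{i=1}^k\pi_i(w_i\mid b_i,u_i).\tag{1}$$

This is affine in each $\pi_i$, so its extremes $p_{\max}$ and $p_{\min}$ are attained by deterministic CPTs. The interventional robustness quantity is $p_{\max}$.

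### Circuits

A compiled arithmetic circuit (AC) for $\mathcal N$ gives any entry of $\Psi$ in one evaluation, with the parameters of $\mathbf W$ set to 1. For exponentially large views we use more structure.

**Definition 1 (Structured circuit).** A *structured circuit* is a binary tree whose leaves are variables. Each node $t$ computes a vector $g_t$ from the variables below it. At a leaf, $g_t$ is a table. At an internal node, it is a given bilinear function of the vectors of the two children. The root computes a scalar. Coefficients may have either sign, and the *size* is the length of the description.

A structured circuit *for the instance* computes $\mathbb 1[v\text{ agrees with }e]\prod_{V\notin\mathbf W}\theta_{v\mid \mathrm{pa}(v)}$. Variable elimination along any order yields one, of size polynomial in the network and its largest intermediate table. The order need not respect the contexts or the causal order.

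Fixing a variable, summing it out, or multiplying by a function of it changes only one leaf. Linear combinations of circuits on the same tree are formed by concatenating their vectors.

## 3 The Interventional Spread Problem

### 3.1 Spread and Width

**Definition 2 (Spread and drop).** The *spread* is $\sigma=p_{\max}-p_{\min}$, and the *drop* is $\Delta=p_{\max}-p_{\mathcal N}(e)$. The event is *invariant* if $\sigma=0$. An *approximation with ratio $\alpha$* is a number in $[\sigma,\alpha\sigma]$.

**Proposition 1.** *Suppose that $\mathcal N$ belongs to the intervention set and that all entries of its CPTs for $\mathbf W$ are at least $\eta$. Then $\eta^k\sigma\le\Delta\le\sigma$.*

**Definition 3 (Width and pattern).** The *width* $\omega$ is the largest number of views none of which contains another. The *audience* of a variable $V\notin\mathbf W$ is $\{i:V\in B_i\}$. The *pattern* consists of the edges among $\mathbf W$ and the family of nonempty audiences.

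The pattern determines the width. It places no restriction on the rest of the network or on the event. Variables with a single value are allowed, so the instances of a pattern include those of its subpatterns.

Enlarging the contexts can destroy any guarantee on the spread. Let $X,X'$ be independent and uniform on $N$ values, and let $H$ be a Hadamard matrix. Let $W_1,W_2\in\{\pm1\}$ read $X$ and $X'$ respectively, and let $e$ have conditional probability $\frac12+\frac12H_{XX'}W_1W_2$. Then $p_{\max}\le\frac12+\frac1{2\sqrt N}$. If the later variable in any total order may read all its predecessors, the maximum becomes 1.

### 3.2 Complexity

Our first theorem allows time polynomial in the size of the tables that an intervention specifies.

**Theorem 1.** *Fix $q\ge2$ and a pattern of width $\omega$ on $k$ intervened variables. Measure time in terms of $N$ and the size of a compiled AC.*

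1. *If $\omega=1$, then $p_{\max}$ and $p_{\min}$ can be computed exactly in polynomial time.*
2. *If $\omega=2$, then $\sigma$ can be approximated with ratio $2q^{3k}$ in deterministic polynomial time. Every constant ratio below $17/16$ is NP-hard.*
3. *If $\omega\ge3$, then every constant ratio is NP-hard.*

*The hardness results already hold for parametric interventions.*

A structural intervention can read so many variables that $N$ is exponential. The boundary then moves.

**Theorem 2.** *Fix $q\ge2$ and a pattern of width $\omega$ on $k$ intervened variables. Suppose the instance is given by a structured circuit of size $s$.*

1. *For every $\omega$, invariance can be decided deterministically in time $q^{2k}\mathrm{poly}(s)$.*
2. *If $\omega=1$, a randomized algorithm estimates both $p_{\max}$ and $p_{\min}$ within $\varepsilon\sigma$, with probability at least $3/4$, in time $O_{k,q}(\varepsilon^{-2k})\,\mathrm{poly}(s,\log\frac1\varepsilon)$. The same holds for the union of the intervention sets of all acyclic context functions on $\mathbf W$.*
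3. *If $\omega\ge2$, then ratio $2^{s^{1-\delta}}$ is NP-hard for every fixed $\delta>0$.*

Under the assumptions of Proposition 1, with $\eta\le\frac12$ a fixed positive constant and $p_{\mathcal N}(e)$ known, both classifications also hold for the drop. The ratio in Theorem 1(2) is multiplied by $\eta^{-k}$, and Theorem 2(2) is run with accuracy $\varepsilon\eta^k$. All our hard instances have uniform original CPTs on $\mathbf W$ and $\Delta=\sigma/2$.

## 4 Verification of the Spread

We describe the methods here and give the proofs in the Appendix.

### 4.1 Decomposition into Norms

Let $W_i$ take the values $0,\dots,d_i-1$. Every CPT can be written as

$$\pi_i(w_i\mid b_i,u_i)=\frac1{d_i}+\sum_{u}\sum_{a=1}^{d_i-1}t_{i,u,a}(b_i)\,\phi_{i,u,a}(w),$$

where $|t_{i,u,a}|\le1$ and $\phi_{i,u,a}(w)=\mathbb 1[u_i=u]\,(\mathbb 1[w_i=a]-\mathbb 1[w_i=0])$.

A *term* $\mu$ consists of a nonempty set $S\subseteq\{1,\dots,k\}$ and one pair $(u^i,a^i)$ for each $i\in S$, where the $u^i$ agree on shared variables. There are at most $q^{2k}$ terms. For an instantiation $b_S$ of $\bigcup_{i\in S}B_i$, define

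$$T_\mu(b_S)=\sum_{b\text{ extending }b_S}\ \sum_w\Psi(b,w)\prod_{i\notin S}\frac1{d_i}\prod_{i\in S}\phi_{i,u^i,a^i}(w),$$

$$\|T_\mu\|=\max_{|t_i|\le1}\Big|\sum_{b_S}T_\mu(b_S)\prod_{i\in S}t_i(b_i)\Big|.$$

**Proposition 2.** $\ 2q^{-k}\max_\mu\|T_\mu\|\le\sigma\le2\sum_\mu\|T_\mu\|$.

In particular, invariance holds exactly when all $T_\mu$ vanish. The decomposition also explains the role of width. If $B_i\subseteq B_j$, then $t_i$ can be absorbed into $t_j$. At width two, each norm is therefore a bilinear maximum, which a semidefinite program bounds within a constant factor.

### 4.2 Nested Views

A *prescription* for $W_i$ is a map from values of $U_i$ to values of $W_i$. Let $A_i$ be the set of prescriptions and $A=\prod_iA_i$. The size of $A$ is bounded in terms of $k$ and $q$. By acyclicity, each $a\in A$ determines one instantiation $w(a)$. A deterministic intervention chooses $a_i$ as a function of $b_i$.

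At width one, renumber so that $B_1\subseteq\dots\subseteq B_k$. Let $x_j$ instantiate $B_j\setminus B_{j-1}$, with $B_0=\emptyset$, and put $G(x,a)=\Psi(x,w(a))$. Equation (1) gives

$$p_{\max}=\sum_{x_1}\max_{a_1}\sum_{x_2}\max_{a_2}\cdots\sum_{x_k}\max_{a_k}G(x,a).\tag{2}$$

The same formula with minima gives $p_{\min}$.

When these sums are exponentially long, sampling them directly gives an error that may be far larger than $\sigma$. We first subtract the part that no intervention can change. The remainder has total absolute mass $O_{k,q}(\sigma)$, and we sample in proportion to that mass.

### 4.3 Three Incomparable Views

Incomparability gives, for each ordered pair $i\ne j$ in $\{1,2,3\}$, a variable that $W_i$ reads and $W_j$ does not. We place a share $Z_{ij}$ there. The input of $W_i$ is a function of its two shares. The third variable may also read $Z_{ij}$, so we must show that such overlap is of little help.

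Let $\ell$ be prime, and let the six shares be independent and uniform in $\mathbb F_\ell^{12}\times\mathbb F_\ell$. Define

$$h\big((u,c),(v,c')\big)=\langle u,v\rangle+c+c',\qquad X_i=h(Z_{ij},Z_{ij'}),$$

where $\{i,j,j'\}=\{1,2,3\}$. Let $H_i=(Z_{ji},Z_{j'i})$ be the two shares hidden from $W_i$. For a tensor $T$ on $\mathbb F_\ell^3$, write

$$\|T\|=\max_{|t_i|\le1}\Big|\sum_xT(x)\,t_1(x_1)t_2(x_2)t_3(x_3)\Big|.$$

**Lemma 1 (Overlap).** *Suppose $\sum_x|T(x)|\le1$. Let $f_1,f_2,f_3$ be functions of the shares with values in $[-1,1]$, where $f_i$ does not depend on $H_i$. Then*

$$\ell^3\,\big|\mathbb E[T(X_1,X_2,X_3)f_1f_2f_3]\big|\le\|T\|^{1/8}+3\ell^{-1/8}.$$

Functions of the inputs $X_i$ alone attain $\|T\|$ on the left. A gap between $\|T\|$ near one and $\|T\|$ near zero thus survives every pattern of overlap.

### 4.4 Many Small Mechanisms

The restriction on $k$ can be exchanged for a restriction on the whole graph.

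**Theorem 3.** *Fix $q$ and $w$. Suppose all variables have at most $q$ values, and the moral graph of the intervened network, including the decision rule, has treewidth at most $w$. For any number of intervened variables, a deterministic algorithm finds interventions $\pi^+,\pi^-$ with*

$$p_{\pi^+}\ge p_{\max}-\varepsilon\sigma,\qquad p_{\pi^-}\le p_{\min}+\varepsilon\sigma,$$

*in time polynomial in the input size and $1/\varepsilon$.*

The algorithm propagates sets of messages, as in Mauá et al. [2012]. It prunes them in the manner of geometric coresets [Agarwal et al., 2004], which replaces the error $\varepsilon p_{\max}$ by $\varepsilon\sigma$.

## 5 Case Study: Insurance

Wang et al. [2021] consider a structural intervention on `MakeModel` and `Cushioning`. The contexts they list have 12 and 19 variables, and the second contains the first. They bound the worst-case probability of a false negative between 0.1181 and 0.1297.

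This set has width one. For sets of this pattern, Theorem 2 reduces the uncertainty to any chosen fraction of the spread, with high probability and without an ordered compilation. The guarantee persists if the two variables may be rewired in every acyclic way. Any other prescribed contexts for them have width at most two, so Theorem 1 gives a constant-factor certificate. A third intervened variable is the first point at which that guarantee can be lost.

## 6 Conclusions

For a fixed number of intervened variables with bounded domains, the width of the contexts determines how well the effect of interventions can be certified. The results are theoretical: the constants are large, and we have not implemented the algorithms. The lower bounds range over networks and events, so a particular event may be easier because some context variables are irrelevant to it. A classification that also fixes the event's position in the graph remains open, as does the best ratio at width two.

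## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- P. Agarwal, S. Har-Peled, K. Varadarajan. Approximating extent measures of points. *JACM*, 2004.
- N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.
- A. Bhattacharyya, S. Gayen, K. Meel, D. Myrisiotis, A. Pavan, N. Vinodchandran. On approximating total variation distance. *IJCAI*, 2023.
- M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- D. Conlon, J. Fox, Y. Zhao. A relative Szemerédi theorem. *GAFA*, 2015.
- J. Degorre, M. Kaplan, S. Laplante, J. Roland. The communication complexity of non-signaling distributions. *Quantum Inf. Comput.*, 2011.
- W. Feng, H. Guo, M. Jerrum, J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2023.
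- W. Feng, L. Liu, T. Liu. On deterministically approximating total variation distance. *SODA*, 2024.
- J. Håstad. Some optimal inapproximability results. *JACM*, 2001.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- D. Mauá, C. de Campos, M. Zaffalon. Solving limited memory influence diagrams. *JAIR*, 2012.
- A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Autom. Control*, 2013.
- N. Thams, M. Oberst, D. Sontag. Evaluating robustness to dataset shift via parametric robustness sets. *NeurIPS*, 2022.
- B. Wang, C. Lyle, M. Kwiatkowska. Provable guarantees on the robustness of decision rules to causal interventions. *IJCAI*, 2021.
- H. Wijk, B. Wang, M. Kwiatkowska. Robustness guarantees for credal Bayesian networks via constraint relaxation over probabilistic circuits. *IJCAI*, 2022.

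## A Proofs of Propositions 1 and 2

**Proposition 1.** Since $p_{\mathcal N}(e)\ge p_{\min}$, we have $\Delta\le\sigma$. Let $\pi^-$ be a deterministic minimizer. Each original CPT is a mixture $\eta\pi_i^-+(1-\eta)\pi_i'$ of valid CPTs. Expanding (1) gives $p_{\mathcal N}(e)\le\eta^kp_{\min}+(1-\eta^k)p_{\max}$, which is $\Delta\ge\eta^k\sigma$. ∎

**Proposition 2.** Let $p_0$ be the probability under uniform CPTs. Substituting the expansion of $\pi_i$ into (1) gives

$$p_\pi=p_0+\sum_\mu\sum_{b_S}T_\mu(b_S)\prod_{i\in S}t_{i,u^i,a^i}(b_i).$$

Products with inconsistent $u^i$ vanish and have been omitted. Hence $|p_\pi-p_0|\le\sum_\mu\|T_\mu\|$, which proves the upper bound.

For the lower bound, fix $\mu$ and functions $t_i$ attaining its norm. Given $\tau\in\{\pm1\}^S$, set $t_{i,u^i,a^i}=\tau_it_i/q$ for $i\in S$, and set all other coefficients to zero. This defines a valid intervention $\pi(\tau)$, because $1/q\le1/d_i$. Averaging over uniform signs isolates $\mu$:

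$$q^{-|S|}\|T_\mu\|=\Big|\mathbb E_\tau\Big[\prod_{i\in S}\tau_i\cdot\Big(p_{\pi(\tau)}-\frac{p_{\max}+p_{\min}}2\Big)\Big]\Big|\le\frac\sigma2.\qquad∎$$

## B Proof of Lemma 1

For $x\in\mathbb F_\ell$, let $\nu_i(x)=\ell\cdot\mathbb 1[X_i=x]$. This is a function of $Z_{ij}$ and $Z_{ij'}$. We use two facts.

First, averaging $\nu_i(x)$ over either share gives exactly 1, whatever the value of the other. This follows from the additive coordinates in $h$.

Second, for real functions $\varphi,\varphi'$,

$$\big|\mathbb E[(\nu_i(x)-1)\,\varphi(Z_{ij})\,\varphi'(Z_{ij'})]\big|\le\ell^{-5}\|\varphi\|_\infty\|\varphi'\|_\infty.\tag{3}$$

To see this, let $\zeta$ be a primitive $\ell$-th root of unity, so that $\nu_i(x)-1=\sum_{\lambda\ne0}\zeta^{\lambda(X_i-x)}$. For $\lambda\ne0$, the matrix $(\zeta^{\lambda\langle u,v\rangle})_{u,v}$ has order $\ell^{12}$ and orthogonal rows, so its operator norm is $\ell^6$. After fixing $c$ and $c'$, each $\lambda$ contributes at most $\ell^{-6}\|\varphi\|_\infty\|\varphi'\|_\infty$.

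Call a family $F_i=(F_i(x))_{x\in\mathbb F_\ell}$ of functions of the shares a *strategy for $i$* if none depends on $H_i$. It is *sparse* if $|F_i(x)|\le\nu_i(x)$ for all $x$, and *dense* if $|F_i(x)|\le1$ for all $x$. Define

$$\Lambda(F_1,F_2,F_3)=\mathbb E\sum_xT(x)F_1(x_1)F_2(x_2)F_3(x_3).$$

The left side of the lemma is $|\Lambda|$ for the sparse strategies $F_i(x)=\nu_i(x)f_i$. If all three strategies are dense, then fixing the shares shows that $|\Lambda|\le\|T\|$.

**Claim.** *If $F_1$ is sparse and each of $F_2,F_3$ is sparse or dense, there is a dense strategy $g$ for 1 with*

$$\Lambda(F_1,F_2,F_3)^2\le\Lambda(g,F_2,F_3)+1/\ell.$$

*Proof.* Put $\kappa(x_1)=\sum_{x_2,x_3}|T(x)|$ and

$$g(x_1)=\frac1{\kappa(x_1)}\sum_{x_2,x_3}T(x)\,\mathbb E_{H_1}[F_2(x_2)F_3(x_3)],$$

with $g(x_1)=0$ if $\kappa(x_1)=0$. The bound on $|F_2|$ depends on $H_1$ only through $Z_{21}$, and the bound on $|F_3|$ only through $Z_{31}$. Each bound averages to 1 over that share. Thus $|g|\le1$, so $g$ is dense. Also

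$$\Lambda(g,F_2,F_3)=\sum_{x_1}\kappa(x_1)\,\mathbb E[g(x_1)^2].$$

Since $\sum_{x_1}\kappa(x_1)\,\mathbb E\,\nu_1(x_1)\le1$, the Cauchy–Schwarz inequality gives

$$\Lambda(F_1,F_2,F_3)^2=\Big(\sum_{x_1}\kappa(x_1)\,\mathbb E[F_1(x_1)g(x_1)]\Big)^2\le\sum_{x_1}\kappa(x_1)\,\mathbb E[\nu_1(x_1)g(x_1)^2].$$

Expand $g(x_1)^2$ using two copies of $(x_2,x_3,H_1)$. It becomes a combination of products $\varphi(H_2)\varphi'(H_3)$, with coefficients of total absolute value at most 1. Here $\varphi$ is a product of two values of $F_3$, and $\varphi'$ is a product of two values of $F_2$. Both are bounded by $\ell^2$.

After fixing $Z_{32}$ and $Z_{23}$, these are functions of $Z_{12}$ and $Z_{13}$ respectively. By (3), $|\mathbb E[(\nu_1(x_1)-1)g(x_1)^2]|\le\ell^{-5}\ell^4=1/\ell$. The claim follows. ∎

By symmetry, we may apply the claim to the three strategies in turn. This gives values $\Lambda_0,\dots,\Lambda_3$ with $|\Lambda_r|\le|\Lambda_{r+1}|^{1/2}+\ell^{-1/2}$ and $|\Lambda_3|\le\|T\|$. Therefore

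$$|\Lambda_0|\le\|T\|^{1/8}+\ell^{-1/8}+\ell^{-1/4}+\ell^{-1/2}\le\|T\|^{1/8}+3\ell^{-1/8}.\qquad∎$$

## C Proof of Theorem 1

### C.1 Algorithms

The table $\Psi$ has at most $N^kq^k$ entries, so it can be computed in polynomial time. At width one, evaluate (2) and its counterpart with minima.

At width two we use the following result [Alon and Naor, 2006]. For a rational matrix $M$, let $\|M\|_{\infty\to1}$ be the maximum of $y^\top Mz$ over vectors with entries in $[-1,1]$. Its semidefinite relaxation exceeds it by a factor of at most Grothendieck's constant, which is below $1.79$. A number between $\|M\|_{\infty\to1}$ and $2\|M\|_{\infty\to1}$ can therefore be computed in deterministic polynomial time.

Fix a term $\mu$. The views indexed by $S$ have at most two distinct maximal members. If there is one, then $\|T_\mu\|=\sum|T_\mu|$. Otherwise call them $B_i$ and $B_j$. Every other factor can be absorbed into $t_i$ or $t_j$, and conversely can be set to 1. Hence $\|T_\mu\|=\|M\|_{\infty\to1}$, where $M(b_i,b_j)=T_\mu(b_i\cup b_j)$ if the two instantiations agree, and $M(b_i,b_j)=0$ otherwise.

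We can thus compute $r_\mu\in[\|T_\mu\|,2\|T_\mu\|]$ for every term. Proposition 2 gives

$$\sigma\le2\sum_\mu r_\mu\le4q^{2k}\max_\mu\|T_\mu\|\le2q^{3k}\sigma.$$

### C.2 Conventions for the Reductions

We use two results of Håstad [2001].

- Approximating the value of maximum cut with any constant ratio below $17/16$ is NP-hard.
- Let $\delta>0$, and consider systems of equations $y_ay_by_c=\pm1$, each in three distinct variables with values $\pm1$. It is NP-hard to distinguish systems in which a fraction $1-\delta$ can be satisfied from those in which at most $\frac12+\delta$ can.

In each reduction we select two or three intervened variables with pairwise incomparable views. We number them $W_1,W_2,\dots$ in topological order. Every other variable required by the pattern has one value unless stated otherwise. The variables in the views are independent and uniform. The event is $E=1$ for a new binary sink $E$. It is the false-negative event of the rule that always predicts $E=0$.

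The original CPTs on $\mathbf W$ are uniform. In each construction, negating the last selected variable replaces $p_\pi$ by $1-p_\pi$. Thus $p_{\mathcal N}(e)=\frac12$ and $\sigma=2(p_{\max}-\frac12)=2\Delta$.

In C.3 and C.4, the contexts are the original parent sets. The full joint table has polynomial size, so an AC is obtained by enumeration.

### C.3 Hardness at Width Two

Take a graph with $n$ vertices and $m$ edges. Orient it arbitrarily, and let $M$ be its signed vertex–edge incidence matrix. Place a uniform vertex $X$ in $B_1\setminus B_2$ and a uniform edge $X'$ in $B_2\setminus B_1$. Let $W_1\in\{0,1\}$ and $W_2\in\{\pm1\}$, and give $E=1$ the conditional probability $\frac12+\frac12M_{XX'}W_1W_2$.

For a deterministic intervention, let $K$ be the set of vertices on which $W_1=1$. Let $z(x')$ be the value of $W_2$ on $x'$ when $W_1=1$. Whether or not $W_2$ reads $W_1$,

$$p_\pi-\frac12=\frac1{2nm}\sum_{x'}z(x')\sum_{x\in K}M_{xx'}.$$

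The inner sum is $\pm1$ if $x'$ crosses the cut defined by $K$, and 0 otherwise. Hence $nm\,\sigma$ is the size of a maximum cut.

### C.4 Hardness at Width Three or More

Given a system of equations, let $\Phi(y)$ be the average of their signed monomials. On sign vectors, $\Phi$ is twice the satisfied fraction minus one. Let $T$ be the symmetric tensor with $\Phi(y)=T(y,y,y)$. Then $\sum|T|\le1$.

In the first of Håstad's two cases, $\|T\|\ge1-2\delta$. In the second, $|\Phi|\le2\delta$ on the whole cube, because $\Phi$ is odd and multilinear. The identity

$$6\,T(y^1,y^2,y^3)=\mathbb E_\tau\big[\tau_1\tau_2\tau_3\,\Phi(\tau_1y^1+\tau_2y^2+\tau_3y^3)\big]$$

then gives $\|T\|\le\frac{27}6\cdot2\delta=9\delta$.

Choose the least prime $\ell$ that is at least both $1/\delta$ and the number of variables. Pad $T$ with zeros to a tensor on $\mathbb F_\ell^3$. For each ordered pair $i\ne j$, make $Z_{ij}$ a component of a variable in $B_i\setminus B_j$. One variable may carry several shares. Let $W_1,W_2,W_3\in\{\pm1\}$, and give $E=1$ the conditional probability

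$$\tfrac12+\tfrac12T(X_1,X_2,X_3)\,W_1W_2W_3.$$

All tables have $\ell^{O(1)}$ entries.

Each $W_i$ can compute $X_i$, and the three inputs are independent and uniform. So in the first case $\sigma\ge(1-2\delta)\ell^{-3}$.

For the second case, take any deterministic intervention. Write $W_1=f$, $W_2=f'_{W_1}$ and $W_3=f''_{W_1W_2}$, where $f$, $f'_a$ and $f''_{aa'}$ are functions of the respective views. Then

$$W_1W_2W_3=\sum_{a,a'\in\{\pm1\}}\big(a\,\mathbb 1[f=a]\big)\big(a'\,\mathbb 1[f'_a=a']\big)f''_{aa'}.$$

Lemma 1 applies to each of the four summands. Therefore

$$\sigma\le4\ell^{-3}\big((9\delta)^{1/8}+3\delta^{1/8}\big)\le20\,\delta^{1/8}\ell^{-3}.$$

The ratio between the two cases exceeds any given constant once $\delta$ is small enough. ∎

## D Proof of Theorem 2

### D.1 Invariance

Each $\phi_{i,u,a}$ is a product of functions of single variables. So $T_\mu$ has a structured circuit, obtained by changing leaves. The matrix $\sum g_tg_t^\top$, summed over all assignments below a node $t$, can be computed in polynomial time from the corresponding matrices of its children. At the root this gives $\sum T_\mu^2$ exactly. By Proposition 2, invariance holds if and only if these at most $q^{2k}$ numbers vanish.

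### D.2 Absolute Sums

We use the row sampling theorem of Cohen and Peng [2015]. Given a matrix $M$ with $D$ columns and $\gamma,\beta\in(0,1)$, a randomized polynomial-time algorithm selects and positively rescales $\mathrm{poly}(D,1/\gamma,1/\beta)$ rows. With probability at least $1-\beta$, the resulting matrix $M'$ satisfies $e^{-\gamma}\|My\|_1\le\|M'y\|_1\le e^\gamma\|My\|_1$ for all $y$.

**Lemma 2.** *For a structured circuit $g$ of size $s$, the sum $\sum_v|g(v)|$ can be estimated within a factor $e^{\pm\gamma}$, with failure probability $\beta$, in time $\mathrm{poly}(s,1/\gamma,\log(1/\beta))$.*

*Proof.* At each node $t$, keep a weighted set of assignments that approximates $\sum_v|\langle g_t(v),y\rangle|$ for all $y$ simultaneously. At a leaf, keep every value with weight 1.

At an internal node, first form the product of the children's weighted sets. For a fixed assignment to one child, $\langle g_t,y\rangle$ is linear in the other child's vector. We may therefore apply the children's guarantees one after the other, and their error factors multiply. Then reduce the product set by row sampling, with accuracy $\gamma/s$ and failure probability $1/(4s)$.

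All sets have polynomial size. With probability at least $3/4$, the factor at the root is within $e^{\pm\gamma}$. Taking the median of independent runs reduces the failure probability to $\beta$. ∎

### D.3 Width One

**Removing the invariant part.** In the notation of Section 4.2, define

$$G_j(x_{\le j},a_{\le j})=\sum_{x_{>j}}\operatorname*{avg}_{a_{>j}}G(x,a),\qquad\psi_j=G_j-\operatorname*{avg}_{a_j}G_j.$$

For fixed $a_{\le j}$, the function $\psi_j$ is a linear combination of at most $q^k$ marginals of $\Psi$. It thus has a structured circuit of polynomial size. The number $G_0$ can be computed exactly.

We have $\sum_{x_j}\operatorname{avg}_{a_j}G_j=G_{j-1}$. Under any deterministic intervention, $a_{<j}$ does not depend on $x_j$. Telescoping gives $p_\pi=G_0+\sum_j\sum_{x_{\le j}}\psi_j$, with $\psi_j$ evaluated at the chosen prescriptions. Hence $p_{\max}=G_0+R_1$, where $R_{k+1}=0$ and

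$$R_j(x_{<j},a_{<j})=\sum_{x_j}\max_{a_j}\big[\psi_j(x_{\le j},a_{\le j})+R_{j+1}(x_{\le j},a_{\le j})\big].\tag{4}$$

**Bounding the remaining mass.** Fix constant prescriptions $a_{<j}$, and choose constant prescriptions $a_{>j}$ uniformly at random. For every $x_{\le j}$, choose $a_j$ to maximize $G_j$. Compare this with choosing $a_j$ to minimize $G_j$. Both expected probabilities lie in $[p_{\min},p_{\max}]$. Since $\psi_j$ has mean zero in $a_j$,

$$\sigma\ge\sum_{x_{\le j}}\Big(\max_{a_j}\psi_j-\min_{a_j}\psi_j\Big)\ge\sum_{x_{\le j}}\max_{a_j}|\psi_j|.\tag{5}$$

Define

$$m_j(x_{\le j})=\sum_{i\ge j}\ \sum_{a_{\le i}}\ \sum_{x_{j+1},\dots,x_i}|\psi_i(x_{\le i},a_{\le i})|,\qquad M_j(x_{<j})=\sum_{x_j}m_j(x_{\le j}).$$

By (5), $M_1\le k|A|\sigma$. Also $m_j=\sum_{a_{\le j}}|\psi_j|+M_{j+1}$, with $M_{k+1}=0$. Backward induction shows that the summand in (4) has absolute value at most $m_j(x_{\le j})$.

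**Sampling.** Fix $x_{<j}$ and a partial assignment to $x_j$. The sum of $m_j$ over its completions is a sum of at most $k|A|$ absolute sums of structured circuits. Lemma 2 estimates it within a factor $e^{\pm1/(4s)}$.

There are at most $2^s$ partial assignments. With probability at least $0.99$, one random string of polynomial length therefore makes all these estimates correct. Draw this string once, and condition on its being good.

If $M_j(x_{<j})=0$, then $R_j=0$ and we return 0. Otherwise, sample the variables of $x_j$ one at a time, in proportion to the estimates for their possible values. Each conditional probability is at least $e^{-1/(2s)}$ times the exact one. The resulting distribution $\rho$ can be evaluated, and satisfies

$$\rho(x_j)\ge\frac{m_j(x_{\le j})}{2M_j(x_{<j})}.$$

**Estimation.** Define $\widehat R_j$ as the average, over $L$ independent samples $x_j\sim\rho$, of

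$$\frac1{\rho(x_j)}\max_{a_j}\big[\psi_j+\widehat R_{j+1}\big],$$

where the inner estimates are computed recursively with fresh samples.

With exact inner values, each sample would have mean $R_j$ and absolute value at most $2M_j$. The expected error of the average would be at most $2M_j/\sqrt L$. The error of a maximum is at most the sum of the errors of its arguments. So if $\mathbb E|\widehat R_{j+1}-R_{j+1}|\le c_{j+1}M_{j+1}$ at all arguments, then

$$\mathbb E|\widehat R_j-R_j|\le\frac{2M_j}{\sqrt L}+|A_j|\,c_{j+1}\sum_{x_j}M_{j+1}\le\Big(\frac2{\sqrt L}+|A_j|\,c_{j+1}\Big)M_j.$$

Starting from $c_{k+1}=0$, we obtain

$$\mathbb E|\widehat R_1-R_1|\le\frac{2k|A|}{\sqrt L}M_1\le\frac{2k^2|A|^2}{\sqrt L}\,\sigma.$$

Take $L=\lceil(20k^2|A|^2/\varepsilon)^2\rceil$. By Markov's inequality, the error exceeds $\varepsilon\sigma$ with probability at most $0.1$. The same procedure with minima estimates $p_{\min}$. Both estimates succeed with probability at least $0.79$. The recursion draws $O(k|A|L^k)$ samples, which gives the stated time.

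**All acyclic contexts.** Delete the edges into $\mathbf W$, and fix an ordering $W_1,\dots,W_k$. The *level* of a variable is the largest $i$ such that it is $W_i$ or a descendant of $W_i$, and is 0 if there is no such $i$. Let $W_i$ read all variables of level below $i$.

These contexts are nested. They are acyclic, because the remaining edges never lower the level and the new edges raise it. Every acyclic context function is contained in one of these $k!$ nested ones: order $\mathbf W$ as in a topological order of its graph.

Each nested set has spread at most that of the union. Run the algorithm on each, amplify by medians, and take the largest and smallest estimates.

### D.4 Hardness at Width Two or More

We keep the conventions of C.2, with $\mathbf W$ parentless in the original network. Take a 3-CNF formula with $m$ clauses and $n_0\le3m$ variables. Let $n=rn_0$, where $r$ is chosen below.

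Place uniform bits $X\in\{0,1\}^n$ in $B_1\setminus B_2$, and uniform bits $X'\in\{0,1\}^n$ in $B_2\setminus B_1$. Add variables that lie in no view: uniform bits $Y\in\{0,1\}^n$, read as $r$ truth assignments, and uniform clause indices $J_1,\dots,J_r$. Let $W_1,W_2\in\{\pm1\}$.

If every assignment satisfies its selected clause, set $E=1$ exactly when $W_1W_2=(-1)^{\langle Y,X+X'\rangle}$. Otherwise let $E$ be a fair coin.

A chain of deterministic variables computes this condition one coordinate at a time. It stores the running parity and two flags, for the current clause and for all earlier clauses. The network has constant treewidth and domains of size $O(m)$. It therefore has a structured circuit of size $s\le r\,(m\log r)^{O(1)}$.

Let $\gamma(y)$ be the product, over the $r$ assignments in $y$, of the fraction of clauses satisfied. Let $\gamma^*=\max_y\gamma(y)$. For functions $f,f'$ bounded by 1, Parseval's identity and Cauchy–Schwarz give

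$$\Big|\mathbb E\big[\gamma(Y)(-1)^{\langle Y,X+X'\rangle}f(X)f'(X')\big]\Big|=2^{-n}\Big|\sum_y\gamma(y)\hat f(y)\hat f'(y)\Big|\le2^{-n}\gamma^*.$$

Equality holds when both functions are the character of a maximizing $y$. If $W_2$ reads $W_1$, then $W_1W_2$ is a sum of two such products. In either case,

$$2^{-n}\gamma^*\le\sigma\le2^{1-n}\gamma^*.$$

If the formula is satisfiable, then $\gamma^*=1$. Otherwise $\gamma^*\le e^{-r/m}$. For $r=m^K$, with $K$ a sufficiently large constant depending on $\delta$, the gap $\frac12e^{r/m}$ exceeds $2^{s^{1-\delta}}$ for all large $m$. ∎

## E Proof of Theorem 3

Let the network have $n$ variables, and assume $\varepsilon\le1$. Variable elimination expresses $p_\pi$ as a binary tree with the $n$ CPTs at its leaves. Each internal node applies a fixed bilinear map, and each table has at most $q^{w+1}$ entries. Append a coordinate 1 to every table, and let each map multiply these extra coordinates. The maps remain bilinear, in dimension at most $D=q^{w+1}+1$.

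Let $S_t$ be the set of vectors that deterministic interventions produce at node $t$. At a leaf, this set has constant size. Write $\operatorname{ac}(R)$ for the convex hull of $R\cup(-R)$, and put $\gamma=\varepsilon/(2n)$.

To prune a finite set $S$, choose from it a basis of its span with maximum volume. This takes polynomial time because $D$ is constant. By Cramer's rule, every element of $S$ has coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into cells of side $\gamma/D$. Keep the basis and one element of each occupied cell.

The retained set $R$ has size $O(D/\gamma)^D$. Each element of $S$ is a retained element plus a combination of basis vectors with total absolute coefficient at most $\gamma$. Hence $S\subseteq(1+\gamma)\operatorname{ac}(R)$.

Working upwards, apply each bilinear map to all pairs of retained vectors and prune the result. Store a witnessing intervention with each vector. By bilinearity, the inclusion factors multiply. At the root, the retained set $R$ satisfies

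$$S_{\mathrm{root}}\subseteq(1+\gamma)^n\operatorname{ac}(R)\subseteq(1+\varepsilon)\operatorname{ac}(R).$$

The vectors at the root have the form $(1,p_\pi)$. Let $\pi^+$ be a retained intervention of largest probability. Applying the linear function $(y_0,y_1)\mapsto y_1-p_{\min}y_0$ gives $\sigma\le(1+\varepsilon)(p_{\pi^+}-p_{\min})$. Thus $p_{\pi^+}\ge p_{\max}-\varepsilon\sigma$. The function $(y_0,y_1)\mapsto p_{\max}y_0-y_1$ gives the corresponding bound for a retained intervention $\pi^-$ of smallest probability. ∎
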